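# Generalization in decision trees: How much does each node matter?

Claude

*Autonomous unpublished manuscript*

## Abstract

Golea, Bartlett, Lee and Mason stated that a decision tree of depth $d$ consistent with $m$ examples has misclassification probability $O((N_{\rm eff}V\log^2 m\log d/m)^{1/2})$. Here $V$ is the VC-dimension of the node tests and $N_{\rm eff}$ is an effective number of leaves. We give a bound in terms of the shape of the tree, the number of examples at each node and the number of training errors. When $160\ln(ed)\le V\le m$, we prove a lower bound that matches it within a universal constant, for every shape, every distribution of examples over the leaves and every training error up to $1/2$. For a consistent tree, a node reached by $n$ examples contributes $(V/m)\ln(e+n/V)$, and its whole subtree contributes at most $n/m$. As a consequence, the factor $\log^2m$ can be removed from the bound above, the factor $\log d$ cannot, and the exponent $1/2$ holds for inconsistent trees too. An additional term is needed when one leaf holds most of the sample. Without it, the earlier statement is false.

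## 1 INTRODUCTION

The VC theory bounds the error of a decision tree in terms of its size. Bounds of this type continue to be refined [7, 14], but they ignore how the training data moves through the tree. Golea, Bartlett, Lee and Mason [5] (see also [10]) proposed replacing the number of leaves $N$ by

$$N_{\rm eff}=N\Big(1-\sum_i(P_i-1/N)^2\Big)=1+N\Big(1-\sum_iP_i^2\Big),$$

where $P_i$ is the fraction of the sample at leaf $i$. Their main theorem states that, at fixed confidence, every consistent tree of depth at most $d$ has

$$\mathbf P_{\mathcal D}[T(x)\ne y]\le c\left(\frac{N_{\rm eff}\,V\log^2m\,\log d}{m}\right)^{1/2}.\tag{1}$$

For inconsistent trees they give a similar bound with exponent $1/3$.

Later bounds use more of the available information. Kearns and Mansour [6] base pruning on the sample size at each node. Mansour and McAllester [9], and Scott and Nowak [12] for dyadic trees, combine local sample sizes with description lengths. Bartlett and Mendelson [1] charge each leaf the smaller of its share of the correctly classified data and a multiple of $d$ times the Gaussian complexity of the tests. To our knowledge, no earlier bound has been shown to be tight for each shape, leaf distribution and training error.

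To see why the shape should matter, compare a balanced tree with a chain, each consistent and each with $m/N\ge V$ examples at every leaf. Both have $N_{\rm eff}=N$. However, most tests in the balanced tree see only $O(m/N)$ examples, while most tests in the chain see a constant fraction of the sample, and so have more ways to fit it. Our bounds for these trees have orders $(NV/m)\ln(e+m/(NV))$ and $\min\{1,(NV/m)\ln(e+m/V)\}$.

We define two complexity measures. The first, $A$, describes consistent trees. The second, $B$, describes the further overfitting made possible by $E$ training errors. At fixed confidence, the gap between true and training error is $O((A+B+\sqrt E)/m)$. If $V$ is at least a constant times $\log d$, this order is attained, logarithms included.

The gain over earlier bounds can be polynomial. Take $V=m^{1/3}$ and a consistent tree of logarithmic depth, with two equally large leaves and $m^{1/3}$ leaves holding one example each. Up to logarithms, (1) gives $m^{-1/6}$, the VC bound and the worst case of [1] give $m^{-1/3}$, and our bound gives $m^{-2/3}$.

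Section 2 proves a deviation inequality in terms of node sample sizes. Section 3 derives the bounds for decision trees, and Section 4 gives the matching lower bounds.

## 2 GENERALIZATION ERROR IN TERMS OF NODE SAMPLE SIZES

Let $\mathcal U$ be a class of $\{-1,1\}$-valued tests on $X$, with $\mathrm{VCdim}(\mathcal U)\le V$ for an integer $V\ge1$. A tree is finite and binary, with tests from $\mathcal U$ at its internal nodes and labels $\pm1$ at its leaves. We write $T_u$ for the subtree at $u$. The notation $v\in T$ always refers to *internal* nodes.

The sample $S$ consists of $m$ independent examples from a distribution $\mathcal D$ on $X\times\{-1,1\}$, and $n_v$ is the number of them that reach $v$. For an event $W$, put $n(W)=m\mathbf P_S[W]$ and $\mu(W)=m\mathbf P_{\mathcal D}[W]$. For $\delta\in(0,1)$, put $\ell=\ln(e/\delta)$. The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$. We make the usual measurability assumptions.

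The function $\Lambda(s,t)=s\ln(e+t/s)$, with $\Lambda(0,t)=0$, is nondecreasing in each argument. It is concave and homogeneous of degree one, hence superadditive. Define

$$\kappa(t)=\Lambda(V,t)=V\ln(e+t/V),\qquad K_\lambda(T)=\sum_{v\in T}\kappa(\lambda^2n_v).$$

We shall often use

$$\kappa(at)\le(1+\ln a)\,\kappa(t)\qquad(a\ge1).\tag{2}$$

An event is *determined by* trees $T,T'$ if membership of $(x,y)$ depends only on $(T(x),T'(x),y)$.

**Theorem 1** *With probability at least $1-\delta$, for every $\lambda\in(0,1]$, all trees $T,T'$ and every event $W$ determined by them,*

$$|\mu(W)-n(W)|\le\lambda\,n(W)+\frac C\lambda\big(K_\lambda(T)+K_\lambda(T')+\ell\big).$$

The proof uses symmetrization [13], Dudley's subsampling argument for covers [3], and chaining, which Li, Long and Srinivasan [8] applied to relative deviations. We first construct the covers. Write $n_v(Z)$ for the number of points of a sequence $Z$ that reach $v$.

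**Lemma 2** *Fix a finite sequence $Z$ of examples, $\lambda\in(0,1]$ and $k\ge1$. Let $\mathcal F$ consist of the subsets of $Z$ cut out by events determined by pairs $T,T'$ with $\sum_v\kappa(\lambda^2n_v(Z))\le k$, the sum being over both trees. Put $H_j=51(j+1)k$. For each integer $j\ge0$ there is $\mathcal F_j\subseteq\mathcal F$, of size at most $e^{H_j}$, that covers $\mathcal F$ within Hamming distance $H_j/(4^j\lambda^2)$. If $4^j\lambda^2\ge1$, we can take $\mathcal F_j=\mathcal F$.*

**Proof:** Call $\sum_v\kappa(n_v(R))$ the cost of a tree on a sequence $R$. For a labelling $f$ of $R$, let $c_D(f)$ be the least cost of a tree of depth at most $D$ that computes it, or $\infty$ if there is none. We claim that $\sum_fe^{-5c_D(f)}\le3$ for every $R$.

Single leaves contribute at most 2. By Sauer's lemma, a root test splits $R$ in at most $(e\max\{1,|R|/V\})^V\le e^{2\kappa(|R|)}$ ways. By induction on $D$, the sum is therefore at most $2+9e^{-3\kappa(|R|)}<3$, as claimed. A pair of trees determines at most 256 events. Hence pairs of total cost at most $b$ cut out at most $256\cdot9e^{5b}\le e^{5b+8}$ subsets of $R$.

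Put $p=4^j\lambda^2$ and $b=2(j+1)k$. By (2), each member of $\mathcal F$ comes from a pair with $\sum_v\kappa(p\,n_v(Z))\le b$. If $p\ge1$, then $|\mathcal F|\le e^{5b+8}\le e^{H_j}$.

If $p<1$, suppose that $\mathcal F$ has $M=\lfloor e^{20b+9}\rfloor$ members at pairwise distances greater than $H_j/p$. Form $R$ by keeping each point of $Z$ independently with probability $p$, and fix one of the $M$ members. By the inequalities of Jensen and Markov, its pair has cost above $4b$ on $R$ with probability at most $1/4$. It agrees on $R$ with another member with probability at most $Me^{-H_j}<1/4$. So for some $R$, pairs of cost at most $4b$ cut out at least $M/2>e^{20b+8}$ subsets, a contradiction. A maximal separated subfamily is thus the required cover. ∎

**Proof of Theorem 1:** *Step 1: a bound involving true probabilities.* Fix $\lambda$. Let $\mu_v=m\mathbf P_{\mathcal D}[x\text{ reaches }v]$, and let $\tilde K=\sum_v\kappa(\lambda^2(n_v+\mu_v))$, summed over both trees. We show that with probability at least $1-\delta$, all $T,T',W$ satisfy

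$$|\mu-n|\le\frac\lambda4(\mu+n)+\frac{C_1}\lambda(\tilde K+\ell),\tag{3}$$

where $\mu=\mu(W)$ and $n=n(W)$.

Suppose that $S$ violates (3), and fix a violating triple. Draw a second sample $S'$ of size $m$. Let $n'$ be its count in $W$, let $Z=(S,S')$, and put $K^Z=\sum_v\kappa(\lambda^2n_v(Z))$. By the inequalities of Chebyshev, Jensen and Markov, with probability at least $1/2$ we have both $|n'-\mu|\le2\sqrt\mu$ and $K^Z\le4\tilde K$. In that case $|n'-\mu|\le\lambda\mu/16+16/\lambda$ and $n'\le2\mu+1$. For $C_1\ge23$ it follows that

$$|n'-n|>\frac\lambda{16}(n+n')+\frac{C_1}{4\lambda}(K^Z+\ell).\tag{4}$$

It suffices to show that the probability that some triple satisfies (4) is at most $\delta/2$.

Condition on $Z$ and swap corresponding examples of $S$ and $S'$ independently at random. Regard $W$ as a subset of $Z$, and put $\xi(W)=n'-n$. Hoeffding's inequality gives

$$\mathbf P\big[|\xi(W)-\xi(W')|>t\big]\le2\exp\big(-t^2/(4|W\triangle W'|)\big).$$

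Fix an integer $k\ge\ell$ and take the covers of Lemma 2. By the union bound, except with probability $2\sum_je^{-2H_j}\le3e^{-102k}$, the following both hold:

- $|\xi(W_0)|\le\lambda|W_0|/16+48H_0/\lambda$ for all $W_0\in\mathcal F_0$;
- $|\xi(W_j)-\xi(W_{j+1})|\le6\cdot2^{-j}H_{j+1}/\lambda$ for all $j$ and all $W_j\in\mathcal F_j$, $W_{j+1}\in\mathcal F_{j+1}$ at distance at most $2H_{j+1}/(4^j\lambda^2)$.

Given $W\in\mathcal F$, let $W_j$ be its nearest member of $\mathcal F_j$. Then $|W_0|\le|W|+H_0/\lambda^2$, and $W_j=W$ for large $j$. Summing gives $|\xi(W)|\le\lambda|W|/16+C_2k/\lambda$. The failure probabilities over all $k\ge\ell$ total less than $\delta/2$. Taking $k=\lceil K^Z+\ell\rceil$ and $C_1\ge8C_2$ excludes (4), and proves (3).

*Step 2: removing the true probabilities.* Form $T^\circ$ from $T$ by turning the topmost internal nodes with $\mu_v>3n_v$ into leaves, with arbitrary labels. By (2), $T^\circ$ contributes at most $3K_\lambda(T)$ to $\tilde K$. Let $Y$ be the event of reaching one of the new leaves. It is determined by a relabelling of $T^\circ$, and $\mu(Y)-n(Y)\ge(\mu(Y)+n(Y))/2$. So (3) gives

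$$\mu(Y)+n(Y)\lesssim(K_\lambda(T)+\ell)/\lambda.$$

Do the same for $T'$, obtaining $Y'$. Outside $Y\cup Y'$, the event $W$ coincides with an event determined by the two pruned trees. Applying (3) to that event shows that $W$ satisfies (3) with $K_\lambda(T)+K_\lambda(T')$ in place of $\tilde K$, and a larger constant. Since $\mu+n\le2n+|\mu-n|$, the theorem follows for fixed $\lambda$.

*Step 3: all $\lambda$.* Apply this result to each $\lambda=2^{-j}$ with $\lambda^2m\ge1$, using failure probability $\delta/(4\lambda^2m)$. These probabilities total at most $\delta/3$. The additional term $\ln(4\lambda^2m)\le3\kappa(\lambda^2m)$ is absorbed by the contribution of a root, unless both trees are single leaves. In that case $W$ depends only on $y$, and Bernstein's inequality for the number of positive labels gives the result for all $\lambda$ at once.

Let $\lambda_*$ be the smallest value used. A value $\lambda\ge\lambda_*$ can be rounded down to one of those used. For $\lambda<\lambda_*$, use the bound at $\lambda_*$, noting that $\lambda_*m<4/\lambda$ and $K_{\lambda_*}\le2K_\lambda$. ∎

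## 3 DECISION TREES

We measure the generalization gap in numbers of examples:

$$G(T)=m\big(\mathbf P_{\mathcal D}[T(x)\ne y]-\mathbf P_S[T(x)\ne y]\big).$$

Consider consistent trees first. Set $A_v=0$ at a leaf. At a node $v$ with children $v',v''$, set

$$A_v=\min\{\,n_v,\ \kappa(n_v)+A_{v'}+A_{v''}\,\},$$

and let $A$ be the value at the root. Note that $A_{v'}+A_{v''}\le A_v\le n_v$. The recursion has the form of cost-complexity pruning [2]. Optimizing a bound over the top part of a tree is also an idea of [9].

**Theorem 3** *With probability at least $1-\delta$, every tree $T$ consistent with $S$ has*

$$\mathbf P_{\mathcal D}[T(x)\ne y]\le C\,\frac{A+\ell}{m}.$$

**Proof:** Work on the event of Theorem 1. For any tree $T$, form $T^0$ by turning the topmost internal nodes with $A_v=n_v$ into leaves. Let $Y$ be the event of reaching one of them, and put $D_0=n(Y)$. Unfolding the recursion gives $A=D_0+K_1(T^0)$. Theorem 1 with $\lambda=1$ gives $\mu(Y)\lesssim A+\ell$. The two trees agree outside $Y$, so

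$$|G(T)-G(T^0)|\lesssim A+\ell.\tag{5}$$

If $T$ is consistent, then $T^0$ has at most $D_0$ training errors, and Theorem 1 gives $|G(T^0)|\lesssim A+\ell$. ∎

Now suppose that $T$ makes $E$ training errors. At each internal node $v$, call one child $w(v)$ *minor* and the other child $h(v)$ *major*. Unless we say otherwise, $n_{w(v)}\le n_{h(v)}$. Let $L_v$ consist of $v$ and the internal nodes of $T_{w(v)}$. Define

$$\varphi(n,r)=\min\Big\{r,\ \sqrt{V\,r\ln(e+n/r)}\Big\},$$

$$B=\max\Big\{\sum_{v\in T}\varphi(n_v,r_v)\ :\ r\ge0,\ \ \sum_{v\in T}r_v\le E,\ \ \sum_{u\in L_v}r_u\le n_{w(v)}\text{ for all }v\in T\Big\}.$$

Informally, the errors are shared among the nodes, and the share of each node must fit into its minor subtree. This is a concave maximization with linear constraints, and $B=0$ when $E=0$.

Follow major children from a node $u$ down to a leaf $i$. The sets $L_v$ along this path partition the internal nodes of $T_u$. So every feasible $r$ satisfies

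$$\sum_{v\in T_u}r_v\le n_u-n_i\le n_u.\tag{6}$$

**Theorem 4** *With probability at least $1-\delta$, every tree $T$, with any choice of minor children, has*

$$\big|\mathbf P_{\mathcal D}[T(x)\ne y]-\mathbf P_S[T(x)\ne y]\big|\le C\,\frac{A+B+\sqrt{E\ell}+\ell}{m}.$$

**Proof:** We use the dual of the program for $B$ to choose a sequence of simpler trees, and compare neighbouring trees by Theorem 1.

*Step 1: multipliers.* Setting $\varphi(n,r)=r$ for $r<0$ makes the objective finite and concave everywhere. The constraints are linear and feasible, so Lagrange multipliers exist [11, Theorem 28.2]. That is, there are $\alpha\ge0$ and $\alpha_u\ge0$ such that, with $\lambda_v=\alpha+\sum_{u:\,v\in L_u}\alpha_u$,

$$B=\alpha E+\sum_u\alpha_un_{w(u)}+\sum_v\sup_{r\ge0}\big(\varphi(n_v,r)-\lambda_vr\big).\tag{7}$$

All terms are nonnegative, and $\lambda_v>0$ because $\varphi$ is unbounded in $r$.

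Suppose that $\lambda_v\le1/2$. Put $b=\ln(e+\lambda_v^2n_v/V)$ and $r=Vb/(8\lambda_v^2)$. Then $\ln(e+n_v/r)\ge b-\ln b\ge b/2$, so $\varphi(n_v,r)\ge Vb/(4\lambda_v)=2\lambda_vr$. Hence (7) gives

$$\sum_{v:\ \lambda_v\le1/2}\frac{\kappa(\lambda_v^2n_v)}{\lambda_v}\le8B.\tag{8}$$

Let $J$ be the largest $j\ge1$ with $2^{-j}\ge\max\{2\alpha,\sqrt{\ell/(E+\ell)}\}$, or $J=0$ if there is none. Since $\alpha E\le B$,

$$2^{-J}E+2^J\ell\lesssim B+\sqrt{E\ell}+\ell.\tag{9}$$

*Step 2: simpler trees.* For $1\le j\le J$, bypass every node with $\lambda_v>2^{-j}$: discard its minor subtree and replace it by its major child. Call a training example *diverted* if, in $T$, it goes to the minor child of such a node. Let $D_j$ be the number of diverted examples. All other examples keep their routes through the remaining nodes.

For an example $z$, let $\pi(z)$ be the sum of $\alpha_u$ over the nodes $u$ at which $z$ goes to the minor child. By (7), $\sum_z\pi(z)\le B$. If $z$ is diverted at $v$, then $\pi(z)\ge\lambda_v-\alpha>2^{-j-1}$. Summing a geometric series for each $z$ gives

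$$\sum_{j=1}^J2^{-j}D_j\le4B.\tag{10}$$

In the bypassed tree, turn into leaves the topmost internal nodes $v$ that now receive more than $2n_v$ examples. Call the result $T^j$. More than half of the examples at these nodes are diverted, so $T^j$ and $T$ disagree on at most $3D_j$ training examples. Each $v\in T^j$ has $\lambda_v\le2^{-j}$ and receives at most $2n_v$ examples. By (2), its contribution to $2^jK_{2^{-j}}(T^j)$ is at most

$$\frac{2(1+2\ln a)}{a}\cdot\frac{\kappa(\lambda_v^2n_v)}{\lambda_v},\qquad a=2^{-j}/\lambda_v\ge1.$$

The values of $a$ form a geometric progression, so (8) gives

$$\sum_{j=1}^J2^jK_{2^{-j}}(T^j)\lesssim B.\tag{11}$$

*Step 3: comparison.* Take $T^0$ and $D_0$ from the proof of Theorem 3. Apply Theorem 1, with $\lambda=2^{-j}$, to the two events on which one of $T^{j-1},T^j$ is right and the other is wrong. This gives

$$|G(T^{j-1})-G(T^j)|\lesssim2^{-j}(D_{j-1}+D_j)+2^j\big(K_{2^{-j}}(T^{j-1})+K_{2^{-j}}(T^j)+\ell\big).$$

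Applying it to the error event of $T^J$ gives

$$|G(T^J)|\lesssim2^{-J}(E+D_J)+2^J\big(K_{2^{-J}}(T^J)+\ell\big).$$

Add these inequalities to (5). Since $K_\lambda$ is nondecreasing in $\lambda$ and $D_0+K_1(T^0)=A$, the result follows from (9)–(11). ∎

We can now express the bound in the parameters of [5]. Let $d_*$ be the depth of the leaf that holds more than half of the sample, with $d_*=0$ if there is no such leaf.

**Theorem 5** *With probability at least $1-\delta$, for every $d\ge1$, every tree of depth at most $d$ has*

$$\frac{|G(T)|}m\le C\left(\sqrt{\frac{N_{\rm eff}V\ln(ed)}m}+\frac{d_*V\ln(e+m/V)}m+\frac{\sqrt{E\ell}+\ell}m\right).$$

**Proof:** If a leaf holds more than half of the sample, call its ancestors the *spine*, and let $s$ be the number of examples outside that leaf. Otherwise let the spine be empty and $s=m$. Since $1-\sum_iP_i^2\ge1-\max_iP_i\ge s/(2m)$, we have $Ns\le2mN_{\rm eff}$. The counts of the internal nodes off the spine total at most $ds$. So

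$$A\le d_*\kappa(m)+\min\{s,\Lambda(NV,ds)\}\le d_*\kappa(m)+2\sqrt{NVs\ln(ed)}.$$

The last step uses $\min\{x,\ln(e+dx)\}\le2\sqrt{x\ln(ed)}$. This is clear for $x\le\ln(ed)$, and otherwise follows from $\ln(e+dx)\le\ln(ed)+\sqrt x$.

By (6), a feasible $r$ has $\sum_vr_v\le s$. For any set $Q$ of nodes, the Cauchy–Schwarz inequality and superadditivity give

$$\Big(\sum_{v\in Q}\varphi(n_v,r_v)\Big)^2\le|Q|\,V\Lambda\Big(s,\sum_{v\in Q}n_v\Big).$$

Off the spine, this is at most $NVs\ln(e+d)$. On the spine, it is at most $V\Lambda(d_*s,d_*^2m)\le V\Lambda(2mN_{\rm eff},d^2m)$, because $d_*\le N$. As $N_{\rm eff}\ge1$, we obtain $B\lesssim\sqrt{mN_{\rm eff}V\ln(ed)}$. Now apply Theorem 4. ∎

Thus (1) holds without the factor $\log^2m$ whenever $d_*^2V\ln^2(e+m/V)\le mN_{\rm eff}$. For inconsistent trees, [5] computes $N_{\rm eff}$ from the correctly classified examples only. If the leaves carry majority labels, our $N_{\rm eff}$ is at most four times theirs, since $1-\sum_iP_i^2=\sum_{i\ne j}P_iP_j$. For those trees, Theorem 5 improves the exponent $1/3$ to $1/2$.

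The term containing $d_*$ cannot be omitted, even from (1). Let $x$ be uniform on $[0,1]$, let $y=1$, and let the tests be intervals. A chain of $m+1$ tests can send each gap between sample points to a leaf labelled $-1$, and the sample itself to a leaf labelled $1$. This tree is consistent, has $N_{\rm eff}=1$ and has error 1, yet the right side of (1) tends to zero. (The margin chosen in the proof in [5] can exceed every $P_i$.)

Forbidding empty leaves does not repair (1). Change the label to $-1$ on $[0,m^{-1/2}]$, and use one test per negative example, cutting off that example together with $O(\sqrt m)$ gaps. With high probability, $N_{\rm eff}=O(1)$ and $V=O(\sqrt m)$ suffice to cut off all gaps, and the error tends to 1.

## 4 MATCHING LOWER BOUNDS

The quantities $A$ and $B$ depend only on the shape, the leaf counts, $E$ and $V$. We now prescribe these and construct a tree that attains the bound. The leaf counts are allowed to move slightly, because the number of positive examples is random.

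**Theorem 6** *Fix a tree shape of depth $d\ge1$ and integers $n_i\ge0$ at its leaves, with sum $m$. Fix integers $0\le E\le m/2$ and $160\ln(ed)\le V\le m$. There are a class $\mathcal U$ with $\mathrm{VCdim}(\mathcal U)\le V$ and a distribution $\mathcal D$ for which the following holds with probability at least $c$. Some tree $T$ of this shape has at most $E$ training errors, has leaf counts $n_i'$ with*

$$\lfloor n_i/2\rfloor\le n_i'\le2n_i,\qquad\sum_i|n_i'-n_i|\le\sqrt m,$$

*and satisfies*

$$\mathbf P_{\mathcal D}[T(x)\ne y]-\mathbf P_S[T(x)\ne y]\ge c\,\frac{A+B+\sqrt E}m.$$

In the construction, nodes send undersampled regions to leaves with the wrong label. The next lemma supplies these regions.

**Lemma 7** *Take $n$ independent uniform points in $[0,1]$, and integers $k\ge2$ and $q$. In each case below there is a union $F$ of at most $k$ intervals, depending only on the order statistics, that contains exactly $q$ of the points and whose length satisfies $(n+1)\mathbf E|F|\ge q+\gamma$:*

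*(a) $q=0$ and $n\ge k$, with $\gamma=\Lambda(k,n)/2$;*

*(b) $k\le q\le n/2$, with $\gamma=c\sqrt{k\Lambda(q,n)}$.*

**Proof:** The $n+1$ spacings are distributed as $Y_i/\sum_jY_j$, where the $Y_i$ are independent standard exponentials. These ratios are independent of $\sum_jY_j$. So if $F$ is a union of spacings, selected by their lengths, then $(n+1)\mathbf E|F|$ is the expected sum of the selected $Y_i$.

For (a), form $k$ groups of $\lfloor n/k\rfloor$ spacings and take the longest open spacing in each. The expected sum is $k\sum_{i\le n/k}1/i\ge k\max\{1,\ln(n/k)\}\ge\Lambda(k,n)/2$.

For (b), let each spacing include its right endpoint. Put $b=\lfloor q/(k-1)\rfloor\ge q/(2k)$ and $Q=\lfloor n/q\rfloor\ge2$. Select the first $q-(k-1)b$ spacings. After them, form $k-1$ groups, each of $Q$ runs of $b$ consecutive spacings, and select the longest run in each group. This involves at most $Qq\le n$ spacings and selects exactly $q$. It remains to show that independent $\mathrm{Gamma}(b,1)$ variables $\Gamma_1,\dots,\Gamma_Q$ satisfy $\mathbf E\max_i\Gamma_i-b\ge c\sqrt{b\ln Q}$.

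By Stirling's formula, their density at $b+u$, for $u\ge0$, is at least $(e\sqrt b)^{-1}\exp(-u^2/(2b)-u/b)$. Integrating over an interval of length $\sqrt b$ gives $\mathbf P[\Gamma_1\ge b+t\sqrt b]\ge e^{-5t^2}$ for $t\ge1$.

If $\ln Q\ge20$, take $t=\sqrt{(\ln Q)/5}\ge2$. The maximum is at least $b+t\sqrt b$ with probability at least $1/2$, and $\mathbf E(b-\Gamma_1)_+\le\sqrt b/2$. Hence $\mathbf E\max_i\Gamma_i-b\ge t\sqrt b/4$. If $\ln Q<20$, use $\mathbf E\max_i\Gamma_i-b\ge\mathbf E(\Gamma_1-\Gamma_2)_+\ge\mathbf E(\Gamma_1-b)_+\ge e^{-5}\sqrt b$. ∎

**Proof of Theorem 6:** Let $X=[-1,1]\times[0,1]^d$, with coordinates $x_0,\dots,x_d$, and let $k=\lfloor V/40\rfloor$. The tests are the sets

$$\{x_0\in I\}\cup\{x_0\in I',\ x_j\notin F\}$$

and their complements, where $1\le j\le d$ and $I,I',F$ are unions of at most $k$ intervals. Such unions have VC-dimension $2k$. On $40k$ points there are therefore at most $2d(20e)^{6k}<2^{40k}$ patterns, so $\mathrm{VCdim}(\mathcal U)\le V$.

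It suffices to attain $G(T)\ge c\sqrt E$ and $G(T)\ge c(A+B)$ separately. For the first, let $x$ be uniform and let $y=-1$ independently with probability $E/m$. Label all leaves $1$, and obtain the counts $n_i$ by thresholds on $x_0$. The number of training errors has mean $E$, variance at least $E/2$ and fourth central moment at most $4E^2$. It is therefore at most $E-c\sqrt E$ with probability at least $c$. We turn to $A+B$.

*Step 1: a target for each node.* We choose a feasible $r$ and numbers $g_v\ge0$, vanishing unless $n_v\ge V$, such that

$$\sum_{v\in T}g_v\ge(A+B)/3,\qquad\sum_{v\in T_u}g_v\le n_u\quad\text{for all }u.\tag{12}$$

(a) If $B\le2A$, take $r=0$. For $n_v\ge V$, let $g_v$ be $A_v$ minus the values $A_u$ of those children $u$ with $n_u\ge V$. The sums in (12) telescope, and $0\le g_v\le\kappa(n_v)+2V\le3\kappa(n_v)$.

(b) If $B>2A$, let $r$ attain $B$. Put $g_v=\varphi(n_v,r_v)$ if $r_v\ge V$, and $g_v=0$ otherwise. By (6) and induction, the values $r_v<V$ in $T_u$ total at most $A_u$. Since $\varphi(n,r)\le r$, we get $\sum_vg_v\ge B-A$, and (12) follows using (6).

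*Step 2: leaf labels.* Working upwards, distribute each $r_v$ over the leaves below $w(v)$, so that leaf $i$ receives at most $n_i$ in total. The constraints on $r$ make this possible. Label the leaves independently and uniformly. Call a node $v$ with $g_v>0$ *active* if

- the positive leaves below $h(v)$ hold at least half of $n_{h(v)}$, and
- there are negative leaves below $w(v)$, and they receive at least half of $r_v$.

These events are independent, and each has probability at least $1/2$ by symmetry. So we can fix labels for which the active nodes have $\sum g_v\ge(A+B)/12$.

Put $q_v=\lfloor r_v/5\rfloor$ at active nodes and $q_v=0$ elsewhere, and let $q=\sum_vq_v\le E$. By construction,

$$\sum_{u\in L_v}q_u\le\sum_{i\text{ negative, below }w(v)}n_i.\tag{13}$$

Let $m_+$ and $m_-$ be the total counts of the positive and negative leaves. Then $q\le m_-$. Also $q\le m_+$: apply (6) at the topmost active nodes $v$, each of which has positive count at least $n_v/4$ below it. Finally $\sqrt q\le\sum_v\sqrt{q_v}\le B$, because $\varphi(n,r)\ge\sqrt r$ for $r\ge1$.

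*Step 3: the distribution and the counts.* With probability $p=(m_++q)/m$, an example is positive and uniform on $(0,1]\times[0,1]^d$. Otherwise it is negative and uniform on $[-1,0)\times[0,1]^d$. Let $M$ be the number of positive examples, $t=mp-M$ and $s=\min\{m_+,m_-\}$. Let $\Omega$ be the event $0\le t\le\sqrt s/2$.

The variance of $M$ is at most $2s$, and its integer mean is both a median and a mode. Chebyshev's inequality gives $\mathbf P[0\le t\le3\sqrt s]\ge1/4$. The probabilities of $t=0,1,2,\dots$ are nonincreasing, so $\mathbf P[\Omega]\ge1/24$.

Condition on a value of $M$ in $\Omega$, and note that $t\le s/2$. List the $m_+$ places in the positive leaves from left to right, and delete $t$ of the even-numbered places. Add $t$ places to the negative leaves, at most doubling each. The resulting counts $n_i'$ are as in the theorem. Let $b_v$ be the sum of $n_i'$ over the positive leaves below $h(v)$. At an active node,

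$$n_v/10\le n_v/8-1/2\le b_v\le n_v.$$

For every node or leaf $v$, define

$$a_v=\sum_{i\text{ positive, below }v}n_i'+\sum_{u\in T_v}q_u,\qquad f_v=\sum_{i\text{ negative, below }v}n_i'-\sum_{u\in T_v}q_u.$$

At the root these equal $M$ and $m-M$. Writing $w=w(v)$ and $h=h(v)$, we have $a_v=a_w+a_h+q_v$ and $f_v=(f_w-q_v)+f_h$. By (13) and induction, $f_w-q_v$ and $f_h$ are nonnegative.

*Step 4: the tests.* We work downwards. At each node $v$ we maintain an interval $I_v$ and the region $\Phi_v$ of points that reach $v$ and have $x_0\in I_v$. Other points that reach $v$ are *strays*. The region will contain exactly $a_v$ examples, with $x_0$-coordinates $z_1<\dots<z_{a_v}$, and $I_v$ will have the form $(z_0,z_{a_v}]$. Exactly $f_v$ examples will be strays. At the root, $z_0=0$.

Let $v$ have depth $j-1$. Put $I_w=(z_0,z_{a_w}]$, and call the remaining $a_h+q_v$ examples of $\Phi_v$ the *pool*. If $v$ is inactive, let $F_v=\emptyset$. If it is active, obtain $F_v$ from Lemma 7, applied to the $x_j$-coordinates of the pool, with $q_v$ points selected.

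The lemma applies because $a_h\ge n_v/10\ge k$, and in case (b) also $\max\{k,r_v/6\}\le q_v\le n_v/10\le a_h$. As $k\ge V/80$, the monotonicity and homogeneity of $\Lambda$ show that its gain satisfies $\gamma_v\ge cg_v$ in both cases. Since $a_h+1\le2n_v$, there is a universal $\eta\in(0,1/20]$ with

$$\beta_v:=\eta g_v/n_v\le\gamma_v/(a_h+1).$$

Put $\beta_v=0$ at inactive nodes.

Call the $a_h$ pool examples with $x_j\notin F_v$ *survivors*. Let $I_h$ be the half-open interval from $z_{a_w}$ to the last survivor, empty if there is none. The test at $v$ sends $x$ to $h$ exactly when

$$(x_0\in I_h\text{ and }x_j\notin F_v)\quad\text{or}\quad(x_0\notin I_v\text{ and }x_0\le\tau).$$

Choose $\tau$ so that $f_h$ stray examples go to $h$. The other stray examples, and the $q_v$ selected examples, become the $f_w$ stray examples of $w$. This preserves the stated properties.

If one child has no negative leaf below it, choose $\tau=\pm\infty$ so that all strays of $v$ go to the other. This agrees with the required counts. New strays arise only at active nodes, and go to a child with a negative leaf below it. Hence strays end only at negative leaves, and $T(x)=1$ exactly on the regions $\Phi_i$ of the positive leaves. The tree has leaf counts $n_i'$ and makes exactly $q$ training errors.

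*Step 5: the expected gap.* The coordinates $z_1,\dots,z_{a_v}$ cut $\Phi_v$ into $a_v$ slabs. We claim that each slab has expected volume at most $M^{-1}\prod_u(1-\beta_u)$, where $u$ ranges over the ancestors whose major subtree contains $v$. At the root the expected volume is $1/(M+1)$. Minor children, and children of inactive nodes, inherit slabs unchanged.

Consider the major child of an active node, and put $n=a_h+q_v$. Each new slab is the union of the old slabs from one survivor to the next (starting at $z_{a_w}$), intersected with $\{x_j\notin F_v\}$. The old slabs and the pool depend only on coordinates $0,\dots,j-1$. The pool's $x_j$-coordinates are independent and uniform, so their ranks are independent of their order statistics. Therefore the old slab volumes, the positions of the survivors in the pool, and $|F_v|$ are mutually independent.

The positions form a uniformly random $a_h$-subset, so a new slab contains $(n+1)/(a_h+1)$ old slabs on average. Also $\mathbf E(1-|F_v|)\le(a_h+1-\gamma_v)/(n+1)$. The product of these two factors is at most $1-\beta_v$, which proves the claim.

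Now $m\mathbf P_{\mathcal D}[T(x)\ne y]=mp\,(1-\sum_i\mathrm{vol}\,\Phi_i)$, summed over positive leaves. Since $mp\ge M$, and the positive leaves have $\sum_in_i'=M-q$,

$$\mathbf E[G(T)\mid M]\ge\sum_{i\text{ positive}}n_i'\Big(1-\prod_{u:\ i\text{ below }h(u)}(1-\beta_u)\Big).$$

Use $1-\prod_u(1-\beta_u)\ge\sum_u\beta_u-\sum_{\{u,v\}}\beta_u\beta_v$, and then (12). This gives

$$\mathbf E[G(T)\mid M]\ge\sum_u\beta_u\Big(b_u-\sum_{v\in T_{h(u)}}\beta_vb_v\Big)\ge\sum_u\beta_un_u\Big(\frac1{10}-\eta\Big)\ge\frac\eta{240}(A+B).$$

*Step 6: constant probability.* Let $G^*=\max\{G(T),0\}$ on $\Omega$, and $G^*=0$ elsewhere. We have shown that $\mathbf EG^*\ge c(A+B)$. On $\Omega$, the node counts of $T$ are at most twice those prescribed. With the same minor children, its two complexities are at most $2A$ and $2B$, because $\kappa(2n)\le2\kappa(n)$ and $\varphi(2n,2r)\le2\varphi(n,r)$.

Since $\sqrt q\le B$ and $A\ge1$, Theorem 4 gives $\mathbf P[G^*>C(A+B)\ln(e/\delta)]\le\delta$ for every $\delta$. Hence $\mathbf E(G^*)^2\lesssim(A+B)^2$. The Paley–Zygmund inequality, $\mathbf P[G^*\ge\mathbf EG^*/2]\ge(\mathbf EG^*)^2/(4\mathbf E(G^*)^2)$, completes the proof. ∎

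It follows that both complexity terms in Theorem 5 are needed, with their logarithms. The factor $\ln(ed)$ is analogous to the logarithm in the VC-dimension of $k$-fold unions [4].

**Theorem 8** *Let $160\ln(ed)\le V\le m$, $d\ge2\lceil\log_2m\rceil$ and $\nu\ge1$. There are a class $\mathcal U$ with $\mathrm{VCdim}(\mathcal U)\le V$ and a distribution such that, with probability at least $c$, some consistent tree of depth at most $d$ with $N_{\rm eff}\le9\nu$ has*

$$\mathbf P_{\mathcal D}[T(x)\ne y]\ge c\min\left\{1,\ \sqrt{\frac{\nu V\ln(ed)}m}+\frac{dV\ln(e+m/V)}m\right\}.$$

**Proof:** We apply Theorem 6 with $E=0$. A chain of $d$ nodes with empty side leaves has $A=\min\{m,d\kappa(m)\}$ and $N_{\rm eff}=1$. This gives the second term.

For the first, put $t=\lceil V\ln(ed)\rceil$ and $N_0=\min\{\sqrt{\nu m/t},\,m/t\}$. We need $A\ge cN_0t$. If $N_0\le d$, the same chain suffices: either $d\le m/V$ and $t\lesssim\kappa(m)$, or $d\kappa(m)\ge m$.

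Otherwise put $D=\lfloor d/2\rfloor$. Take $\lfloor N_0/D\rfloor$ chains, each with $D$ leaves of $t$ examples, and one further leaf with the remaining examples. Join them by a balanced tree, so that the depth is at most $d$. Within a chain, the node with $j$ leaves below it increases the value of the recursion by at least $\min\{t,\kappa(jt)\}$. This is at least $ct$ for $j\ge D/2$, so $A\ge cN_0t$. In the tree given by Theorem 6, at most $2N_0t$ examples lie outside the further leaf. Hence $N_{\rm eff}\le1+4(N_0+1)N_0t/m\le9\nu$. ∎

## 5 CONCLUSIONS

At fixed confidence, the generalization gap of a decision tree is at most a constant times $(A+B+\sqrt E)/m$. For $160\ln(ed)\le V\le m$, this is also its worst-case order, for each shape and leaf distribution, up to the small changes in counts allowed in Theorem 6. Summarizing the counts by $N_{\rm eff}$ gives a corrected and sharp form of the bound of [5].

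The upper bounds hold for all $V\ge1$. The lower bounds use a fresh coordinate at each level of the tree, which is why they require $V$ to be at least of order $\log d$. We have not determined the exact order for smaller $V$, and we have not optimized the constants. The lower bounds also concern the worst test class and the worst tree, so particular classes or tree-growing algorithms may overfit less.

### References

[1] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

[2] L. Breiman, J. H. Friedman, R. A. Olshen, and C. J. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[3] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6:899–929, 1978.

[4] D. Eisenstat and D. Angluin. The VC dimension of k-fold union. *Information Processing Letters*, 101:181–184, 2007.

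[5] M. Golea, P. L. Bartlett, W. S. Lee, and L. Mason. Generalization in decision trees and DNF: Does size matter? In *Advances in Neural Information Processing Systems 10*, pages 259–265, 1997.

[6] M. Kearns and Y. Mansour. A fast, bottom-up decision tree pruning algorithm with near-optimal generalization. In *Proc. 15th ICML*, 1998.

[7] J.-S. Leboeuf, F. LeBlanc, and M. Marchand. Generalization properties of decision trees on real-valued and categorical features. arXiv:2210.10781, 2022.

[8] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62:516–527, 2001.

[9] Y. Mansour and D. McAllester. Generalization bounds for decision trees. In *Proc. 13th COLT*, 2000.

[10] L. Mason, P. L. Bartlett, and M. Golea. Generalization error of combined classifiers. *Journal of Computer and System Sciences*, 65:415–438, 2002.

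[11] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[12] C. Scott and R. Nowak. Minimax-optimal classification with dyadic decision trees. *IEEE Transactions on Information Theory*, 52:1335–1353, 2006.

[13] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16:264–280, 1971.

[14] Z. Xu, S. Ghosh, and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.
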